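# Convergence of Learning Vector Quantization with Bregman Divergences: Sharp Conditions on Stepsizes and Codebook Growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning Vector Quantization (LVQ) trains a nearest-prototype classifier by attracting and repelling prototypes. Its convergence to the Bayes error has been asserted for codebooks of size $k_t=o(\sqrt{t/\log t})$, assuming that the iterates stay bounded and keep returning to a domain of attraction. We replace these assumptions by conditions on the design parameters. New prototypes are placed at observed samples, and cells are labeled by majority vote. For regular schedules, we prove that LVQ converges almost surely to the Bayes error, from every initialization, for every compactly supported density and every uniformly convex and smooth generating function, if and only if $\sum_{s\le t}\alpha(s)=o(k_t)$ and $k_t=o(t)$, where $\alpha$ is the stepsize. At the cost of one logarithm, sufficiency extends to all distributions with a second moment and all strictly convex $C^2$ generating functions. We also obtain rates, and convergence of the individual prototypes for regular distributions.

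*Keywords:* learning vector quantization, Bregman divergences, Bayes consistency, stochastic recursions

## 1. INTRODUCTION

Learning Vector Quantization (Kohonen, 1995) represents a classifier by a codebook of labeled prototypes. Each observation attracts its nearest prototype if their labels agree, and repels it otherwise. The rule is cheap and easy to interpret, and it has many descendants (Nova and Estévez, 2014). Bregman divergences are natural dissimilarities for such methods, because under them the best representative of a cell is its mean (Banerjee et al., 2005).

Without repulsion the rule is a stochastic gradient method, and its convergence has been studied on that basis (Pagès, 1998; Dasgupta et al., 2022). There is also a developed theory of majority voting on prototypes that do not depend on the labels. It is consistent for empirically optimal quantizers when $k_t^2\log t/t\to0$ (Lugosi and Nobel, 1996; Devroye et al., 1996, Ch. 21). For motionless random prototypes it is consistent when $k_t\to\infty$ and $k_t/t\to0$ (Györfi and Weiss, 2021), and error bounds are available (Bettinger et al., 2025). Growing codebooks have been combined with other update rules as well (Fritzke, 1995; Mavridis and Baras, 2022). None of these results controls prototypes that are repelled by the data.

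For LVQ itself, Baras and LaVigna (1991) introduced the majority vote and the view of the algorithm as a histogram classifier; see also (Baras and Dey, 1999). The closest result to ours is Theorem 4 of (Mavridis and Baras, 2020). It asserts almost sure convergence to an optimal two-class rule when $\sum\alpha(t)=\infty$, $\sum\alpha^2(t)<\infty$, $k_t\to\infty$ and $k_t^2\log t/t\to0$. It further assumes that the iterates are bounded, start in the domain of attraction of the limit, and visit a compact part of that domain infinitely often. These assumptions concern the unknown trajectory, and the placement of new prototypes is not specified.

In this work, we place each new prototype at the current sample and remove all assumptions on the trajectory. For any number of classes, the right condition turns out to be

$$\sum_{s\le t}\alpha(s)\ \ll\ k_t\ \ll\ t .$$

Theorem 2 proves sufficiency, Theorem 3 shows that neither side can be dropped, and Theorem 4 states the resulting equivalence. For $\alpha(t)=t^{-a}$ with $1/2<a\le1$, and $k_t=\lceil t^b\rceil$, the exact range is $1-a<b<1$. The earlier growth condition gives $0<b<1/2$. It therefore excludes many good schedules, and it admits schedules on which LVQ can have error close to $1/2$ on a noiseless problem.

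We do not use the o.d.e. method or the results of (Mavridis and Baras, 2020). The gradient identity used there for LVQ omits the motion of the faces between oppositely labeled cells. Our argument instead compares the distance the prototypes must travel to vacate a region with the distance the stepsizes let them travel.

Section 2 collects the tools. Section 3 treats the prototypes and Section 4 the classification error. Section 5 covers codebooks of fixed size and voting without stored data, and Section 6 lists what remains open.

## 2. PRELIMINARIES

Norms are Euclidean, and $B(x,r)$ is a closed ball. Limits and $O,o$ bounds on random quantities hold almost surely, with constants that may depend on the sample path.

### 2.1 Bregman Divergences

**Definition 1.** *Let $S\subseteq\mathbb R^d$ be open and convex, and let $\phi\in C^2(S)$ be strictly convex. Its Bregman divergence is*
$$d_\phi(x,\mu)=\phi(x)-\phi(\mu)-\langle\nabla\phi(\mu),x-\mu\rangle .$$
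*The Voronoi cell $S_h$ of a codebook $\mu_1,\dots,\mu_k\in S$ consists of the $x\in S$ for which $h$ is the smallest index minimizing $d_\phi(x,\mu_h)$. We say that $\mu_h$ wins these points.*

The functions $d_\phi(\cdot,\mu_h)-\phi$ are affine, so the cells are convex. Since $\nabla_\mu d_\phi(x,\mu)=-\nabla^2\phi(\mu)(x-\mu)$, the function $d_\phi(x,\cdot)$ is nondecreasing along rays from $x$. It has a positive minimum on each small sphere around $x$. Hence

$$d_\phi(x,\mu_n)\to0\iff\mu_n\to x. \tag{1}$$

The quantitative results use the following condition, which is imposed only where stated.

**Assumption 1.** *$\lambda I\preceq\nabla^2\phi\preceq\Lambda I$ on $S$, with $0<\lambda\le\Lambda<\infty$. We set $\kappa=\sqrt{\Lambda/\lambda}$ and $\Gamma=\kappa\Lambda$.*

In that case $\lambda\|x-\mu\|^2\le2d_\phi(x,\mu)\le\Lambda\|x-\mu\|^2$. So, for $x\in S_h$,

$$\|x-\mu_h\|\le\kappa\min_i\|x-\mu_i\|,\qquad \|\nabla_\mu d_\phi(x,\mu_h)\|\le\Gamma\min_i\|x-\mu_i\|. \tag{2}$$

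**Example 1.** The choice $\phi(x)=\gamma\|x\|^2/2$ has $\Gamma=\gamma$, and $\gamma=1$ gives Kohonen's rule.

**Example 2.** The generalized Kullback–Leibler and Itakura–Saito divergences satisfy Definition 1 on the whole open orthant. They satisfy Assumption 1 on $S=(a,b)^d$, $0<a<b<\infty$.

### 2.2 Stochastic Recursions

**Definition 2.** *A schedule consists of deterministic bounded stepsizes $\alpha(t)\ge0$ and integers $k_t\ge1$, $t\ge t_0$, with $k_{t+1}-k_t\in\{0,1\}$ and $k_t\to\infty$. We write*
$$A_t=\sum_{s=t_0}^t\alpha(s),\qquad\theta=\limsup_{t\to\infty}\frac{A_t}{k_t},\qquad T_n=\sum_{t:\,k_t=n}\alpha(t).$$

Postponing the starting time $t_0$ does not change $\theta$. We begin with two standard martingale estimates.

**Lemma 1.** *Let $(Z_s)$ be adapted to $(\mathcal F_s)$, and let $\bar Z_s=\mathbb E[Z_{s+1}|\mathcal F_s]$.*

*(a) If $\theta<\infty$ and the conditional variances are bounded by a constant, then $\sum_{s<t}\alpha(s)(Z_{s+1}-\bar Z_s)=o(k_t)$.*

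*(b) If $0\le Z_s\le b$ and $\delta>0$, there is $a=a(b,\delta)>0$ such that each of*
$$\sup_t\sum_{s<t}\big(Z_{s+1}-(1+\delta)\bar Z_s\big),\qquad \sup_t\sum_{s<t}\big(\bar Z_s-(1+\delta)Z_{s+1}\big)$$
*exceeds $u$ with probability at most $e^{-au}$.*

*Proof.* (a) We have $\sum\alpha^2(s)/(1+A_s)^2\le\sup\alpha$. If $A_t\to\infty$, martingale convergence and Kronecker's lemma show that the sum is $o(A_t)$. Otherwise the sum converges.

(b) For small $a$ and $0\le z\le b$, we have $e^{az}\le1+(1+\delta)az$ and $e^{-(1+\delta)az}\le1-az$. So the exponential of $a$ times either sum is a supermartingale, and the maximal inequality applies. □

**Lemma 2.** *Let $\theta<\infty$. For $0<r<1$,*
$$\limsup_{t\to\infty}\ k_t^{r-1}\sum_{s\le t}\alpha(s)k_s^{-r}\le\frac{\theta}{1-r}. \tag{3}$$
*Moreover, let $g>0$ and $g\theta<p\le1$, and let nonnegative numbers satisfy*
$$D_t\le b_t+g\sum_{s<t}\alpha(s)D_s/k_s .$$
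*Then $b_t=O(k_t^p)$ implies $D_t=O(k_t^p)$, and $b_t=o(k_t^p)$ implies $D_t=o(k_t^p)$.*

*Proof.* Fix $\theta'>\theta$, and $t_1$ such that $A_t\le\theta'k_t$ for $t\ge t_1$. Writing $k_s^{-r}=\int_{k_s}^\infty ry^{-r-1}dy$ gives, for $t_1\le u\le t$,
$$\sum_{s=u}^t\alpha(s)k_s^{-r}\le\theta'\int_{k_u}^\infty ry^{-r-1}\min(y,k_t)\,dy .$$
For $r<1$ this is at most $\theta'k_t^{1-r}/(1-r)$, which proves (3). For $r=1$ it equals $\theta'(1+\log(k_t/k_u))$.

Now choose $\theta'$ with $a:=g\theta'<p$, and absorb the terms $s<t_1$ into $b_t$. The discrete Gronwall inequality and the case $r=1$ give
$$D_t\le b_t+ge^a\sum_{s=t_1}^{t-1}\frac{\alpha(s)b_s}{k_s}\Big(\frac{k_t}{k_s}\Big)^a .$$
If $b_t\le Bk_t^p$, the case $r=1+a-p$ bounds the right side by $CBk_t^p$, with $C$ independent of $B$. For the last claim, fix $p'\in(a,p)$ and apply this linear bound to $b_t\le\varepsilon k_t^p+B_\varepsilon k_t^{p'}$. □

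### 2.3 Empirical Measures

Let $(X_i,c_i)$ be independent copies of $(X,c)\in S\times\{0,\dots,m-1\}$. **Throughout, $\mathbb E\|X\|^2<\infty$.** Let $P$ be the law of $X$, and $K$ its support in $S$. We say that $P$ has *dimension at most $q$* if $K$ is compact and can be covered by $O(r^{-q})$ balls of radius $r$ as $r\to0$. Every compactly supported $P$ has dimension at most $d$.

The next lemma is a one-sided form of the dyadic argument of Dudley (1969).

**Lemma 3.** *Let $Y_1,Y_2,\dots$ be independent with law $P$, let $\delta>0$, and set*
$$w_n=\sup\Big\{\int f\,dP-\frac{1+\delta}{n}\sum_{h\le n}f(Y_h)\ :\ f\ge0,\ f\text{ is 1-Lipschitz on }\mathbb R^d\Big\}.$$
*Then $w_n\to0$. If $P$ has dimension at most $q$, where $q>1$, then $w_n=O(n^{-1/q})$.*

*Proof.* Let $P_n$ be the empirical law of $Y_1,\dots,Y_n$. It converges to $P$ weakly and in first moment. Hence $0\le w_n\le W_1(P,P_n)\to0$, where $W_1$ is the Wasserstein distance (Villani, 2009, Theorem 6.9).

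For the rate, subdivide dyadically a cube containing $K$, and put $\pi=P-(1+\delta)P_n$. Let $U_\ell$ be the maximum of $\pi$ over unions of cubes of generation $\ell$. Only $O(2^{q\ell})$ of these cubes meet $K$. Lemma 1(b), a union bound and the Borel–Cantelli lemma give
$$U_\ell\le C(2^{q\ell}+\log n)/n$$
for all large $n$ and all $\ell\le L=\lceil q^{-1}\log_2n\rceil$.

Let $f_\ell$ equal the infimum of $f$ on each cube of generation $\ell$. Then $\int f_0\,d\pi\le0$, while $0\le f_\ell-f_{\ell-1}\le C2^{-\ell}$ and $0\le f-f_L\le C2^{-L}$. Hence
$$\int f\,d\pi\le C2^{-L}+C\sum_{\ell=1}^L2^{-\ell}U_\ell=O(n^{-1/q}).\qquad\square$$

Let $\nu_j(I)=\mathbb P[X\in I,c=j]$, and let $\nu_{j,n}$ be its empirical version from $n$ samples. For a finite partition $V$, put
$$\Delta_n(V)=\sum_j\sum_{I\in V}|\nu_{j,n}(I)-\nu_j(I)|.$$
We bound this quantity by the method of Lugosi and Nobel (1996), together with a standard count of sign patterns. Related bounds for prototype rules appear in (Gunn and Kuncheva, 2019).

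**Lemma 4.** *Let $k=k(n)=O(n)$.*

*(a) If $V_n$ has at most $k$ cells and is independent of the $n$ samples, then $\Delta_n(V_n)=O(\sqrt{(k+\log n)/n})$.*

*(b) The supremum of $\Delta_n(V)$ over Voronoi partitions with $k$ prototypes is $O(\sqrt{k\log n/n})$. If $d=1$, it tends to zero whenever $k=o(n)$.*

*Proof.* Let $\mathcal U$ be the class of unions of cells of any one of the partitions considered. For each $j$, the inner sum in $\Delta_n$ is at most $2\sup_{U\in\mathcal U}|\nu_{j,n}(U)-\nu_j(U)|$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), this supremum exceeds $u$ with probability at most $8s_ne^{-nu^2/32}$. Here $s_n$ is the largest number of subsets that $\mathcal U$ cuts from $n$ points.

In (a), condition on $V_n$ and use $s_n\le2^k$.

In (b), the assignment of $n$ points to cells is determined by the signs of $N=n\binom k2$ linear forms in the $p=k(d+1)$ coefficients of $k$ affine functions. The maximal number $F(N,p)$ of sign vectors satisfies $F(N,p)\le F(N-1,p)+2F(N-1,p-1)$, so $F(N,p)\le(2N+1)^p$. Thus $s_n\le2^k(nk^2)^{k(d+1)}$. If $d=1$, the sets are unions of at most $k$ intervals, so $s_n\le\sum_{i\le2k}\binom ni$, which is $e^{o(n)}$ when $k=o(n)$.

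In each case the Borel–Cantelli lemma finishes the proof. □

## 3. CONVERGENCE OF THE PROTOTYPES

**Problem 1.** *From the first $t$ samples, construct a labeled codebook whose classifier $Q_t=\sum_hc^t_{\mu_h}\mathbb 1_{S_h^t}$ satisfies $J_B(Q_t)\to J^*$ almost surely. Here $J_B(Q)$ is the probability that $Q(X)\ne c$ on a fresh sample, and $J^*$ is its infimum over all measurable classifiers.*

The algorithm starts at time $t_0$ from arbitrary points $\mu_1^{t_0},\dots,\mu_{k_{t_0}}^{t_0}\in S$. Let $V^t=\{S_h^t\}$ be the Voronoi partition at time $t$. The label $c_{\mu_h}^t$ is the most frequent class among the samples $X_i\in S_h^t$, $i\le t$. Ties, including those in empty cells, go to the smallest class. The update is

$$\begin{aligned}\mu_h^{t+1}&=\mu_h^t-\sigma_{t+1}\,\alpha(t)\,\mathbb 1_{[X_{t+1}\in S_h^t]}\nabla_\mu d_\phi(X_{t+1},\mu_h^t),&&h\le k_t,\\ \mu_{k_t+1}^{t+1}&=X_{t+1},&&\text{if }k_{t+1}>k_t,\end{aligned} \tag{4}$$

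where $\sigma_{t+1}=1$ if $c_{t+1}$ is the label of the winner, and $\sigma_{t+1}=-1$ otherwise. A step that would leave $S$ is skipped.

**Remark 1.** Our positive results use only that $\sigma_t$ is adapted and $|\sigma_t|\le1$. One may therefore train with fixed labels, as in the original LVQ, and vote only when a classifier is needed. The choice $\sigma_t\equiv1$ gives stochastic vector quantization.

Let $\hat\mu_t(x)$ be the prototype that wins $x$ at time $t$, and put
$$\rho_t(x)=\min_h\|x-\mu_h^t\|,\qquad R_t=\int\rho_t\,dP .$$
For $h>k_{t_0}$, let $Y_h$ be the point at which prototype $h$ is inserted. For $h\le k_{t_0}$, let $Y_h$ be auxiliary independent draws from $P$. The insertion times are deterministic, so the $Y_h$ are independent with law $P$. Let $\mathcal F_t$ be generated by the auxiliary draws and the first $t$ samples.

**General generating functions.** Suppose that $\theta=0$. Take rational $z,r$ with $B(z,2r)\subset S$ and $p=P(B(z,r))>0$. By time $t$, $(p+o(1))k_t$ prototypes have been inserted in $B(z,r)$. If $B(z,2r)$ contains no prototype at time $t$, each of them has traveled a distance at least $r$ in steps that start in $B(z,2r)$.

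The Hessian is bounded on that ball. By Lemma 1(a), the total length of all such steps is at most
$$C\sum_{s<t}\alpha(s)(1+\|X_{s+1}\|)=O(A_t)+o(k_t)=o(k_t).$$
So $B(z,2r)$ contains a prototype for all large $t$. There are countably many such balls, and therefore $\rho_t\to0$ everywhere on $K$. By (1), applied first to the Euclidean nearest prototype and then to the winner,

$$\hat\mu_t(x)\to x\quad\text{for every }x\in K. \tag{5}$$

**The critical scale.** Suppose now that Assumption 1 holds and $\Gamma\theta<1$. We use the fact that a fine codebook makes short steps. Let $D_t$ be $\sum_{h\le k_{t_0}}\|\mu_h^{t_0}-Y_h\|$ plus the total length of all steps completed by time $t$. Then
$$\sum_{h\le k_t}\rho_t(Y_h)\le\sum_{h\le k_t}\|\mu_h^t-Y_h\|\le D_t .$$
Taking $f=\rho_t$ in the definition of $w_n$, and using (2), we get the coupled inequalities

$$R_t\le w_{k_t}+(1+\delta)\frac{D_t}{k_t},\qquad D_t\le D_{t_0}+\Gamma\sum_{s<t}\alpha(s)\rho_s(X_{s+1}). \tag{6}$$

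Given $\mathcal F_s$, the variable $\rho_s(X_{s+1})$ has mean $R_s$ and variance at most $\mathbb E\|X\|^2$. Also $\sum_{s<t}\alpha(s)w_{k_s}=o(k_t)$, since $w_n\to0$ and $\theta<\infty$. Lemma 1(a) and (6) give
$$D_t\le o(k_t)+(1+\delta)\Gamma\sum_{s<t}\alpha(s)D_s/k_s .$$
For small $\delta$, Lemma 2 with $p=1$ yields $D_t=o(k_t)$, and so $R_t\to0$.

Since $R_t\ge(\rho_t(x)-r)P(B(x,r))$, we again have $\rho_t\to0$ on $K$, and (5) holds. If $K$ is compact, the convergence of the 1-Lipschitz functions $\rho_t$ is uniform on $K$. By (2), the winners and their steps are then bounded, so the whole codebook is bounded.

**Rates.** Suppose in addition that $P$ has dimension at most $q$, where $q>1$, and that $\Gamma\theta<1-1/q$. Eventually $\rho_s\le1$ on $K$. Lemma 1(b), applied to $\alpha(s)\min(\rho_s(X_{s+1}),1)$, gives

$$D_t\le O(1)+(1+\delta)\Gamma\sum_{s<t}\alpha(s)R_s. \tag{7}$$

Inserting (6), and using Lemma 3 and (3), we obtain
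$$D_t\le O(k_t^{1-1/q})+(1+\delta)^2\Gamma\sum_{s<t}\alpha(s)D_s/k_s .$$
For small $\delta$, Lemma 2 gives $D_t=O(k_t^{1-1/q})$, and hence $R_t=O(k_t^{-1/q})$. If $\theta=0$, a second use of (7) and (3) gives $D_t=o(k_t^{1-1/q})$.

**Individual prototypes.** Finally, suppose that Assumption 1 holds, $\theta=0$, $K$ is compact, and, for some $q\ge1$ and $C_1,C_2>0$,

$$C_1r^q\le P(B(x,r))\le C_2r^q\qquad(x\in K,\ 0<r\le1). \tag{8}$$

For example, $P$ may have a density bounded above and away from zero on a convex body. Put
$$E_n=\{t:2^n\le k_t<2^{n+1}\},\qquad r_n=\max_{t\in E_n}\max_K\rho_t,\qquad\varepsilon_n=(n^22^{-n})^{1/q}.$$
We know that $r_n\to0$, and we claim that eventually $r_n\le\varepsilon_n$.

For each power of two $r\in[\varepsilon_n,1]$, fix a maximal $r/32$-separated subset of $K$. By (8), there are $O(n2^n)$ pairs $(z,r)$ with $z$ in the corresponding subset. We have $2^nr^q\ge n^2$, and the stepsizes in $E_{n-1}\cup E_n$ sum to $o(2^n)$. Apply Lemma 1(b) with $u$ a large multiple of $n$, and then the Borel–Cantelli lemma. For all large $n$, uniformly over these pairs,

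$$\begin{aligned}\#\{h\in(2^{n-1},2^n]:Y_h\in B(z,r/32)\}&\ge C_32^nr^q,\\ \sum_{s\in E_{n-1}\cup E_n}\alpha(s)\mathbb 1_{[\|X_{s+1}-z\|\le(\kappa+1)r]}&=o(2^nr^q),\end{aligned} \tag{9}$$

with $C_3>0$.

Let $r$ be the smallest power of two that is at least $\max(r_{n-1},r_n,\varepsilon_n)$. Suppose that some $B(z,r/16)$ contains no prototype at a time in $E_n$. Then each prototype counted in (9) has traveled at least $r/32$ during $E_{n-1}\cup E_n$, in steps starting in that ball. By (2), such a step has length at most $\Gamma\alpha(s)r$, and it is caused by a sample within $(\kappa+1)r$ of $z$. Hence
$$C_32^nr^{q+1}/32\le o(2^nr^{q+1}),$$
which is false for large $n$.

It follows that $r_n\le r/8\le\frac14\max(r_{n-1},r_n,\varepsilon_n)$, and so $r_n\le\frac14\max(r_{n-1},\varepsilon_n)$. Since $\varepsilon_{n-1}\le2\varepsilon_n$, the claim follows.

For $t\in E_n$ and large $n$, the set $S_h^t\cap K$ therefore lies in $B(\mu_h^t,\kappa\varepsilon_n)$ and has probability $O(\varepsilon_n^q)$. The conditional expected length of the step of prototype $h$ is thus $O(\alpha(t)\varepsilon_n^{q+1})$. Its sum over $E_n$ is $O(n^2\varepsilon_n)$, which is summable in $n$. A nonnegative adapted series converges almost surely where the series of its conditional means converges. Each prototype therefore has a path of finite length.

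We collect these conclusions.

**Theorem 1.** *For algorithm (4), from any starting time and initial codebook, the following hold almost surely.*

*(a) If $\theta=0$, then $\hat\mu_t(x)\to x$ for every $x\in K$.*

*(b) The same holds under Assumption 1 if $\Gamma\theta<1$. If, moreover, $K$ is compact, then $\sup_{t,h}\|\mu_h^t\|<\infty$.*

*(c) Under Assumption 1, if $P$ has dimension at most $q$, $q>1$, and $\Gamma\theta<1-1/q$, then $R_t=O(k_t^{-1/q})$. If $\theta=0$, then also $D_t=o(k_t^{1-1/q})$.*

*(d) Under Assumption 1, if $\theta=0$, $K$ is compact and (8) holds, then every prototype converges along a path of finite length.*

## 4. CONVERGENCE TO THE BAYES ERROR

### 4.1 Sufficient Conditions

Let $\eta_j(x)=\mathbb P[c=j|X=x]$, and let $g_0,\dots,g_{m-1}$ be any functions on $S$. The majority vote minimizes the empirical error among labelings of $V^t$. Its true error therefore exceeds that of any other labeling by at most $\Delta_t(V^t)$. Comparing it with the labeling $\arg\max_jg_j(\mu_h^t)$ gives

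$$J_B(Q_t)-J^*\le\Delta_t(V^t)+\sum_j\int|\eta_j(x)-g_j(\hat\mu_t(x))|\,dP(x). \tag{10}$$

**The approximation term.** If (5) holds and the $g_j$ are bounded and continuous, the sum in (10) tends to $\sum_j\|\eta_j-g_j\|_{L^1(P)}$. This limit can be made arbitrarily small.

If Assumption 1 holds and the $\eta_j$ are $\beta$-Hölder on $S$, $0<\beta\le1$, take $g_j=\eta_j$. By (2) and Jensen's inequality, the sum is then $O(R_t^\beta)$.

**The estimation term.** Lemma 4(b) gives $\Delta_t(V^t)\to0$ if $k_t\log t=o(t)$, or if $d=1$ and $k_t=o(t)$.

We next remove the logarithm for densities in dimension $d\ge2$. The partition depends on the labels, so Lemma 4(a) does not apply to it directly. Suppose that $P$ has a density and compact support, Assumption 1 holds, $\Gamma\theta<1-1/d$, and $k_t=o(t)$. Theorem 1(c) gives $R_t\le Ck_t^{-1/d}$.

Let $G_t$ be a deterministic grid of side $\ell_t=(tk_t)^{-1/(2d)}$. Only $O(\sqrt{tk_t})=o(t)$ of its cubes meet $K$, so $\Delta_t(G_t)\to0$ by Lemma 4(a). Let $Z_t$ be the union of those cubes meeting $K$ that are not contained in a single Voronoi cell. The empirical mass of $Z_t$ is at most $P(Z_t)+\Delta_t(G_t)$. Hence
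$$\Delta_t(V^t)\le2\Delta_t(G_t)+2P(Z_t).$$

Fix $M>0$ and put $r=Mk_t^{-1/d}$. By (2), the points farther than $r$ from their winner have probability at most $\kappa C/M$. Any other point of $Z_t\cap S$ lies in one of the convex sets $S_h^t\cap B(\mu_h^t,r)$, within $\sqrt d\,\ell_t$ of its boundary. The surface area of such a set is at most that of the ball. These points therefore have total volume
$$O(k_t\ell_tr^{d-1})=O\big(M^{d-1}(k_t/t)^{1/(2d)}\big)\to0 .$$
By absolute continuity, $\limsup P(Z_t)\le\kappa C/M$. As $M$ is arbitrary, $\Delta_t(V^t)\to0$.

Together with Theorem 1, these estimates establish the following result.

**Theorem 2.** *Run (4), with any number of classes, from any starting time and initial codebook. Suppose that either $\theta=0$, or Assumption 1 holds and $\Gamma\theta<1$.*

*(a) If $k_t\log t/t\to0$, then $J_B(Q_t)\to J^*$ almost surely, for every distribution with $\mathbb E\|X\|^2<\infty$.*

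*(b) The condition $k_t/t\to0$ suffices if $d=1$. It also suffices for $d\ge2$ if $P$ has a density and compact support, Assumption 1 holds, and $\Gamma\theta<1-1/d$.*

*(c) Under the hypotheses of Theorem 1(c), if the $\eta_j$ are $\beta$-Hölder on $S$, $0<\beta\le1$, then almost surely*
$$J_B(Q_t)-J^*=O\Big(k_t^{-\beta/q}+\sqrt{k_t\log t/t}\Big).$$

### 4.2 Necessary Conditions

**Slow growth.** We construct a problem on which every inserted prototype is driven out of the data before the next one arrives. Let $S=\mathbb R$ and $\phi(x)=\gamma x^2/2$. Suppose that $\sum\alpha^2(t)<\infty$ and $\liminf\gamma T_n>4$. Absorbing $\gamma$ into $\alpha$, we may take $\gamma=1$.

Choose $\varepsilon\in(0,1/100)$ so that $(1-5\varepsilon)T_n>4+9\varepsilon$ for all large $n$. Class 1 has probability $(1+\varepsilon)/2$ and is uniform on $[1-\varepsilon,1]$. Class 0 is uniform on $[-1,-1+\varepsilon]$. Thus $J^*=0$. With $y=2c-1$, define
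$$v(u)=\mathbb E[y(X-u)]=1-\varepsilon/2-\varepsilon u .$$
Then $v\ge1-5\varepsilon$ on $(-\infty,4]$, and $v<0$ on $[1/\varepsilon,\infty)$.

Let $u_t=\min_h\mu_h^t$, and consider the martingale differences
$$\xi_{t+1}=\alpha(t)\big(y_{t+1}(X_{t+1}-u_t)-v(u_t)\big)\mathbb 1_{[|u_t|\le2/\varepsilon]} .$$
Let $\mathcal G$ be the event that both of the following hold:

- every sum of consecutive $\xi_{t+1}$, $t\ge t_0$, has modulus at most $\varepsilon$;
- class 1 has a strict majority among the first $t$ samples, for every $t\ge t_0$.

By Doob's inequality and the strong law, $\mathbb P[\mathcal G]\to1$ as $t_0\to\infty$.

Call each set $\{t:k_t=n\}$ a *period*. Let $t_0$ be the beginning of a period, so late that the bound on $T_n$ holds from then on and $\alpha(t)(1+2/\varepsilon)\le\varepsilon$ for $t\ge t_0$. Put $b=3+4\varepsilon$, and start with any codebook in $[b,4]$. We prove by induction on $t$ that, on $\mathcal G$,

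$$-1-\varepsilon\le u_t\le2/\varepsilon,\qquad\text{and all other prototypes are at least }b-2\varepsilon. \tag{11}$$

When (11) holds, the midpoint between the leftmost prototype and any other exceeds 1. A single leftmost prototype therefore wins all of $[-1,1]$, and its label is 1. It moves by $\alpha(t)v(u_t)+\xi_{t+1}$, which has modulus at most $\varepsilon$. So, as long as (11) has held at all earlier times, three facts are available.

1. We have $u_{t+1}\le u_t+\alpha(t)v(u_t)+\xi_{t+1}$. Summing since the last visit to $(-\infty,1/\varepsilon]$ gives $u_t\le1/\varepsilon+2\varepsilon$. No prototype ever exceeds $1/\varepsilon+3\varepsilon$.
2. Within a period only a leftmost prototype moves, so the second smallest position does not decrease.
3. During a stretch in which exactly one prototype lies below a level $\ell\le4$, that prototype has positive drift and loses at most $\varepsilon$. If it began the stretch by crossing $\ell$, it stays at or above $\ell-2\varepsilon$.

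Suppose that a period begins with at most two prototypes below $b$, one of them at least $-1$ and the other at least $b-2\varepsilon$. This is true at $t_0$. The three facts, with $\ell=b-2\varepsilon$, give (11) throughout the period.

While $u_t<b$, only these exceptional prototypes move, and neither passes $b+\varepsilon$. Their combined net displacement is at most $(b+\varepsilon+1)+3\varepsilon=4+8\varepsilon$. If $u_t<b$ held during the whole period, that displacement would be at least $(1-5\varepsilon)T_n-\varepsilon>4+8\varepsilon$. So at some time in the period all prototypes are at least $b$.

From that time on, apply facts 2 and 3 with $\ell=b$. After the last step of the period, at most one old prototype is below $b$, and it is at least $b-2\varepsilon$. The new prototype is at least $-1$. The next period thus begins as required, which completes the induction.

Consequently, on $\mathcal G$, the codebook is bounded and $J_B(Q_t)=(1-\varepsilon)/2$ for all $t\ge t_0$.

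**Fast growth.** Suppose that $\theta=0$ and $\limsup k_t/t>0$. Take $S=\mathbb R^2$ and $\phi(x)=\|x\|^2/2$. Let $X$ be uniform on $[0,1]^2$, and let $c\in\{0,1\}$ be independent of $X$ with $\mathbb P[c=1]=2/3$. Then $J_B(Q_t)-J^*=P(Q_t=0)/3$. We work along a subsequence on which $k_t/t$ is bounded away from zero.

Divide the square into $N=\lfloor\sqrt t\rfloor^2$ equal square blocks, and each block into $9\times9$ tiles of side $\ell\asymp t^{-1/2}$. Call a block *misleading* if, up to time $t$, it contains no sample of class 1 and a prototype has been inserted in each of its tiles. With $n=k_t-k_{t_0}$, a given block is misleading with probability at least
$$n(n-1)\cdots(n-80)\,(243N)^{-81}(1-1/N)^t .$$
This is bounded away from zero. So the fraction $F_t$ of misleading blocks does not tend to zero in probability.

Theorem 1(c) gives $D_t=o(\sqrt t)$. Hence at most $2D_t/\ell=o(N)$ prototypes are farther than $\ell/2$ from their insertion points. Discard the blocks in which these were inserted.

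In a remaining misleading block, every point is at distance less than $2\ell$ from a prototype. Each cell therefore meets the block in a set of diameter less than $4\ell$. By convexity, a cell meeting the central tile lies inside the block. It contains no sample of class 1, so its label is 0. Hence
$$J_B(Q_t)-J^*\ge(F_t-o(1))/243 .$$

The two constructions prove the next theorem.

**Theorem 3.** *(a) Let $\phi(x)=\gamma x^2/2$ on $\mathbb R$, $\sum\alpha^2(t)<\infty$ and $\liminf\gamma T_n>4$. For every $\varepsilon>0$ there are a two-class problem with a compactly supported density and $J^*=0$, a starting time, and an initial codebook with the following property. With probability at least $1-\varepsilon$, the prototypes are bounded and $J_B(Q_t)\ge1/2-\varepsilon$ for all $t\ge t_0$.*

*(b) If $\theta=0$ and $\limsup k_t/t>0$, there is a two-class problem with $X$ uniform on the square for which the Euclidean algorithm does not converge to $J^*$, even in probability.*

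Call a schedule *regular* if $T_n$ has a limit $T\in[0,\infty]$. If $T>0$, Theorem 3(a) applies with a large enough $\gamma$. If $T=0$, then $\theta=0$, because $A_t\le\sum_{n\le k_t}T_n$. In that case Theorem 3(b) shows that $k_t=o(t)$ is necessary. Sufficiency is Theorem 2(b), and we arrive at the main result.

**Theorem 4.** *For a regular schedule with $\sum\alpha^2(t)<\infty$, the following are equivalent.*

*(i) Algorithm (4) satisfies $J_B(Q_t)\to J^*$ almost surely in every dimension, for every $\phi$ satisfying Assumption 1, every classification problem in which $X$ has a density and compact support in $S$, and every starting time and initial codebook.*

*(ii)*
$$\frac1{k_t}\sum_{s\le t}\alpha(s)\to0\qquad\text{and}\qquad\frac{k_t}t\to0 .$$

**Example 3.** Let $\alpha(t)=t^{-a}$ and $k_t=\lceil t^b\rceil$, with $1/2<a\le1$ and $0<b\le1$. Then $T_n\sim b^{-1}n^{(1-a)/b-1}$, so the schedule is regular. Statement (i) holds exactly when $1-a<b<1$.

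**Remark 2.** For Kohonen's rule, Theorems 2 and 3 locate the transition within a factor of four. Let $\sum\alpha^2(t)<\infty$, $k_t\log t=o(t)$ and $T_n\to T$. If $T<1$, the rule is consistent for every distribution with a second moment, in every dimension. If $T>4$, it can fail already on the line.

## 5. INITIALIZATION, VARIANTS, AND MEMORY REQUIREMENTS

**Codebooks of fixed size.** In practice one often chooses $k=k_t$ for a given sample size $t$, initializes all prototypes at random, and runs LVQ without insertions. This permits larger stepsizes.

Let run $k$ start at time 0 from $Y_1,\dots,Y_k$, where the $Y_h$ are drawn from $P$ independently of each other and of the data. Suppose that Assumption 1 holds, $K$ is compact, $k_t\log t=o(t)$, and

$$\limsup_{t\to\infty}\frac{\Gamma A_t}{k_t\log k_t}<\frac1q,\qquad q=\max(d,2). \tag{12}$$

Follow run $k$ until the last $t$ with $k_t=k$. The martingale differences $\alpha(s)(\rho_s(X_{s+1})-R_s)$ are bounded by $\alpha(s)\operatorname{diam}K$, and the squares of these bounds sum to $O(k\log k)$. By the maximal Azuma inequality and the Borel–Cantelli lemma, all partial sums are at most $\sqrt k\log^2k$ once $k$ is large.

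Put $g=(1+\delta)\Gamma$ and $z_s=w_k+(1+\delta)D_s/k$. Here $D_0=0$, so (6) gives
$$R_s\le z_s\le w_k+gk^{-1/2}\log^2k+\frac gk\sum_{i<s}\alpha(i)z_i .$$
By Lemma 3 and Gronwall's inequality, run $k=k_t$ has
$$R_t=O\big(k^{-1/q}(\log k)^2e^{gA_t/k}\big).$$
For small $\delta$, this tends to zero by (12). Then (5) follows as in Section 3, and (10) and Lemma 4(b) yield the following.

**Corollary 1.** *Suppose that Assumption 1 and (12) hold, $K$ is compact, and $k_t\log t/t\to0$. Then $t$ steps of LVQ on $k_t$ randomly initialized prototypes, followed by one majority vote, give an error converging almost surely to $J^*$.*

**Voting without stored data.** The vote in Section 3 uses past samples, but this can be avoided. Train with labels fixed at insertion, as Remark 1 allows. At each time $n=2^i$, copy the codebook. Label the copy by counting the classes of samples $n+1,\dots,2n$ in its cells, and use it for prediction while $2n\le t<4n$. The copy is independent of its votes, so Lemma 4(a) replaces Lemma 4(b) in (10).

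**Corollary 2.** *Suppose that $\theta=0$, or that Assumption 1 holds and $\Gamma\theta<1$. If $k_t=o(t)$, this variant stores $O(k_t)$ numbers and converges almost surely to $J^*$ for every distribution with a second moment. Under the hypotheses of Theorem 2(c), with $k_t\asymp t^{q/(q+2\beta)}$, its excess error is almost surely $O(t^{-\beta/(q+2\beta)})$.*

For $q=d$, this is the minimax exponent for $\beta$-Hölder class probabilities without a margin condition (Audibert and Tsybakov, 2007). The stepsize $\alpha(t)=1/t$ is admissible. When $d\ge2$, this choice of $k_t$ lies outside the earlier range $k_t^2\log t/t\to0$.

## 6. CONCLUSION

Whether LVQ with a growing codebook reaches the Bayes error on all problems of the class in Theorem 4 can be decided from its schedule. The codebook must grow faster than the accumulated stepsize and more slowly than the sample. No assumption on stability, recurrence or initialization is needed.

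Some questions remain open. Necessity is proved only for regular schedules, and the critical constant in Remark 2 is known only to lie between 1 and 4. For $d\ge2$ and general distributions, we do not know whether the vote on the training sample needs the logarithm in Theorem 2(a). Convergence of individual prototypes is proved only under (8), and we have no lower bound matching (12).
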